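\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\I}{\mathsf I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\bC}{\mathbb C}
\DeclareMathOperator{\tr}{tr}

\title{Instability of many-wave equilibria of hyperbolic F\"oppl--von K\'arm\'an annuli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a free annular plate of constant negative curvature and dimensionless thickness $\tau$ in the F\"oppl--von K\'arm\'an model. Gemmer and Venkataramani minimized its energy among periodic shapes with $n$ waves separated by straight nodal rays. They proposed these shapes as local minimizers that might describe gels in which $n$ grows like $\tau^{-1/2}$. We prove that, on a fixed annulus and for small $\tau$, every equilibrium in this class with $n\ge C\tau^{-2/5}$ is unstable, with Morse index at least $c\min\{\tau^{1/2}n^{3/2},\tau^{-1}\}$. Hence no family of local minimizers in the class follows the observed law as $\tau\to0$. The proof assumes neither a wave profile nor an energy bound. We also show that, for every $n\ge3$ and every annulus, the piecewise quadratic $n$-wave isometry is not stationary for the bending energy among isometries. Stability for $3\le n<C\tau^{-2/5}$ remains open.
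\end{abstract}

\section{Introduction}

\subsection{Hyperbolic plates}
A thin sheet that swells unevenly acquires a curved metric and buckles out of its plane. The theory of non-Euclidean plates describes its shape by an energy that penalizes both bending and departure from this metric \cite{ESK}. Gel disks of constant negative curvature are a basic test of the theory. Klein, Venkataramani and Sharon \cite{KVS} found that they take periodic shapes whose number of waves grows like the inverse square root of the thickness. This happens although the metric has smooth isometric immersions of finite bending energy.

\subsection{The reduced energy}
We use the F\"oppl--von K\'arm\'an (FvK) energy \cite{LMP}, normalized as by Gemmer and Venkataramani \cite{GV12}. Fix an annulus $\Omega=\{r_0<r<1\}$ with $0<r_0<1$, and a Poisson ratio $\nu\in(-1,1)$. A configuration is a pair
\[
(\chi,\eta)\in\cA=W^{1,2}(\Omega,\mathbb R^2)\times W^{2,2}(\Omega)
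\]
of in-plane and out-of-plane displacements. With $e(\chi)$ the symmetric part of $D\chi$, its strain and energy are
\begin{gather*}
\gamma=2e(\chi)+\nabla\eta\otimes\nabla\eta-\frac{r^2}{3}\,e_\theta\otimes e_\theta,\\
\cE_\tau=\cS+\tau^2\cB,\qquad \cS=\int_\Omega Q(\gamma),\qquad \cB=\int_\Omega Q(D^2\eta).
\end{gather*}
Here $\tau$ is proportional to the thickness, and $Q(A)=(1-\nu)^{-1}(\tr A)^2-2\det A$ is positive definite on symmetric matrices. Both edges are free.

An \emph{isometry} is a configuration with $\gamma=0$. An \emph{equilibrium} is a critical point of $\cE_\tau$ in $\cA$. Its \emph{Morse index} is the supremum of the dimensions of the subspaces of $\cA$ on which the second variation is negative definite. A local minimizer in $\cA$ is an equilibrium of index zero.

The class $\cA_n$ of \cite{GV12} consists of the configurations with
\begin{align}
\eta(r,\theta+\pi/n)&=-\eta(r,\theta),\label{anti}\\
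\eta(r,0)&=0.\label{nodal}
\end{align}
Such an $\eta$ vanishes on the $2n$ \emph{nodal rays} $\theta=j\pi/n$. The class contains an isometry $(\chi_n,\eta_n)$ with $\cB\le Cn^2$ \cite{GV11,GV12}, given in the first sector by
\begin{equation}\label{etan}
\eta_n=y\bigl(x-y\cot(\pi/n)\bigr),\qquad 0\le\theta\le\pi/n.
\end{equation}

\subsection{Motivation and earlier work}
The energy bounds of \cite{GV12} show that global minimizers do not acquire more and more waves as $\tau\to0$. That paper and its sequel \cite{GV13} describe the minimizers over $\cA_n$, $n\ge3$, as local minimizers, and suggest that a swelling gel might be led to one of them. They also compute formal boundary layers around $\eta_n$. Neither paper tests these states against perturbations that leave $\cA_n$, and a comparison of minimum energies cannot do so. We ask whether a local minimizer can have as many waves as the experiments show.

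Later work has concentrated on isometric immersions and their branch points \cite{GSSV,SV,DKM}. We know of no earlier bound on the number of waves of a local minimizer of $\cE_\tau$. The closest stability result concerns an unstretchable cone with an excess angle \cite{MBG}. Guven, M\"uller and V\'azquez-Montejo \cite{GMV} found that its $n$-fold state has $2(n-2)$ unstable modes. Those states are explicit solutions of an ordinary differential equation. Here the equilibria are unknown, and a perturbation generally stretches the sheet.

We borrow conical perturbations from that work. Averaging the strain over circles is standard in wrinkling problems; see \cite{BK}. The thin strips in Lemma \ref{slope} adapt an argument used for clamped compressed films \cite{BCDM,JS}.

\subsection{Main results and outline}
All constants depend only on $r_0$ and $\nu$, except in Theorem \ref{thm2} and its proof.

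\begin{theorem}\label{thm1}
There are $c,C,\tau_0>0$ such that, if $0<\tau\le\tau_0$ and $n\ge C\tau^{-2/5}$, every equilibrium in $\cA_n$ has Morse index at least
\[
c\min\{\tau^{1/2}n^{3/2},\ \tau^{-1}\}.
\]
In particular, for $\tau\le\tau_0$, a local minimizer of $\cE_\tau$ in $\cA$ can belong to $\cA_n$ only if $n<C\tau^{-2/5}$.
\end{theorem}

At the experimental scaling $n\sim\tau^{-1/2}$, with any prefactor, there are thus at least of order $n^{1/2}$ unstable directions.

Non-flat equilibria do exist in this range. Minimize over the configurations fixed by the rotation through $\pi/n$ and by the reflection $\theta\mapsto-\theta$, each combined with $\eta\mapsto-\eta$. A minimizer exists by the direct method, lies in $\cA_n$, and is an equilibrium by symmetric criticality \cite{Pa}. Its energy is at most $C\tau^2n^2$, so it is not flat when $n\le c/\tau$.

Section 2 derives a weighted virial identity. Section 3 uses it to test an equilibrium against shallow saddles. That test works for $n\ge C\tau^{-1/2}$, so it stops exactly at the experimental scaling. The obstacle is that a corrugated sheet resists bending along its crests.

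To go further we fold the sheet along its nodal rays, which costs very little stretching. Folding releases energy if the net hoop stress $\int_\Omega\sigma_{\theta\theta}$ is compressive. The main difficulty is to determine the sign of this integral: its expected size is $\cE_\tau$, while the energy bounds the stress only by $\cE_\tau^{1/2}$. Section 4 shows that the nodal rays constrain the radial slope. Section 5 then finds the sign, using a weight built from the equilibrium itself. Section 6 constructs the folds.

Section 7 concerns fixed $n$ and $\tau\to0$.

\begin{theorem}\label{thm2}
Let $n\ge3$ and $0<r_0<1$. There is $v\in C^\infty(\overline\Omega)$, whose support $D$ avoids the nodal rays, with the following properties.
\begin{enumerate}
\item[(i)] For every $\lambda\in\mathbb R$, $\eta_n+\lambda v$ is the out-of-plane displacement of an isometry in $\cA_n$, and $\frac{d}{d\lambda}\cB[\eta_n+\lambda v]<0$ at $\lambda=0$.
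\item[(ii)] No sequence of minimizers of $\cE_\tau$ over $\cA_n$, with $\tau\to0$, has $\eta_\tau\rightharpoonup\eta_n$ in $W^{2,2}$.
\item[(iii)] Any sequence of equilibria with $\tau\to0$ and $\eta_\tau\rightharpoonup\eta_n$ in $W^{2,2}$ satisfies
\[
\liminf\ \tau^{-2}\,\|\gamma_\tau\|_{L^2(D)}\,\|\eta_\tau-\eta_n\|_{L^2(D)}>0.
\]
\end{enumerate}
\end{theorem}

Section 8 discusses the consequences and limits of these results.

\section{Equilibrium equations for periodic configurations}

\subsection{First and second variations}
We write $A\lesssim B$ for $A\le CB$, $\|\cdot\|$ for $L^2$ norms, and $\odot$ for the symmetrized tensor product. The subscripts $r,\theta$ denote derivatives of scalars and polar components of tensors. Integrals in $dr$ are over $(r_0,1)$ unless marked otherwise.

Put $\bC A=A+\frac{\nu}{1-\nu}(\tr A)\,\mathrm{Id}$, so that $Q(A)=\bC A:A$, and let $\sigma=\bC\gamma$ be the stress. An equilibrium satisfies, for all $(\xi,v)\in\cA$,
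\begin{gather}
\int_\Omega\sigma:e(\xi)=0,\label{EL1}\\
\tau^2\int_\Omega\bC D^2\eta:D^2v+2\int_\Omega\sigma:\nabla\eta\odot\nabla v=0.\label{EL2}
\end{gather}
The coefficient of $\lambda^2$ in $\cE_\tau[\chi+\lambda\xi,\eta+\lambda v]$ is
\begin{equation}\label{H}
H(\xi,v)=4\int_\Omega Q\bigl(e(\xi)+\nabla\eta\odot\nabla v\bigr)+2\int_\Omega\sigma:\nabla v\otimes\nabla v+\tau^2\int_\Omega Q(D^2v).
\end{equation}
We will use the identity
\begin{equation}\label{leib}
\nabla\eta\odot\nabla v=e(\eta\nabla v)-\eta D^2v.
\end{equation}

\subsection{Angular averages}
In Sections 2--6, $(\chi,\eta)$ is an equilibrium satisfying \eqref{anti}, $E$ is its energy, and $n$ exceeds a large constant. Condition \eqref{nodal} is not needed until Section 4.

The angular frequencies of $\eta$ are odd multiples of $n$. Those of the Cartesian components of $\nabla\eta$ therefore have modulus at least $n-1$, and so
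\begin{equation}\label{poinc}
n^4\|\eta\|^2+n^2\|\nabla\eta\|^2+\|\eta_{r\theta}\|^2\lesssim\cB.
\end{equation}

By \eqref{EL1}, $\chi$ minimizes $\cS$ for the given $\eta$, and this determines $e(\chi)$. We may therefore average $\chi$ over the rotations through multiples of $\pi/n$ without changing $\gamma$. Then $\chi=ue_r+rWe_\theta$, where $u$, $W$ and the polar components of $\gamma$ and $\sigma$ are $\pi/n$-periodic in $\theta$. We have
\begin{align}
2u_r&=\gamma_{rr}-\eta_r^2,\label{rr}\\
u_\theta+r^2W_r&=r\gamma_{r\theta}-\eta_r\eta_\theta=:G,\label{rt}\\
2W_\theta+2u/r&=\gamma_{\theta\theta}-\eta_\theta^2/r^2+r^2/3.\label{tt}
\end{align}

Let $\av f$ be the mean of $f$ in $\theta$ and put $\tilde f=f-\av f$. Let $\I f$ be the primitive of $\tilde f$ in $\theta$ that has mean zero. For $\pi/n$-periodic $f$,
\begin{equation}\label{Ibd}
|\I f|\le 2\pi n^{-1}\av{|f|}.
\end{equation}
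Define the following functions of $r$:
\begin{gather*}
p=\av{\eta_r^2},\qquad V=r^{-2}\av{\eta_\theta^2},\qquad s=\av{|\gamma|^2}^{1/2},\\
Z=r^3/3-2\av u,\qquad P=r\av{\sigma_{rr}},\qquad d=\min\{r-r_0,1-r\}.
\end{gather*}
Then $\|s\|^2\lesssim E$. The function $Z$ measures the excess length of the circle of radius $r$. Averaging \eqref{rr} and \eqref{tt} gives
\begin{equation}\label{Z}
Z'=r^2+p-\av{\gamma_{rr}},\qquad |Z-rV|\le s.
\end{equation}
Taking $\xi=\phi(r)e_r$ and $\xi=r\phi(r)e_\theta$ in \eqref{EL1} gives
\begin{equation}\label{P}
P'=\av{\sigma_{\theta\theta}},\qquad P(r_0)=P(1)=0,\qquad\av{\sigma_{r\theta}}=0.
\end{equation}
In particular,
\begin{equation}\label{Pbd}
|P|\lesssim(dE)^{1/2},\qquad \int_\Omega\sigma_{\theta\theta}=-2\pi\int P\,dr.
\end{equation}

\subsection{A weighted virial identity}

\begin{lemma}\label{virial}
Let $\psi=2r\,\I W+\eta^2/(2r)$. For every $a\in W^{2,\infty}(r_0,1)$,
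\begin{equation}\label{vir}
2\pi\int P\,(r^2a+Za')\,dr=\int_\Omega aQ(\gamma)+\frac{\tau^2}2\int_\Omega\bC D^2\eta:D^2(a\eta)+R(a),
\end{equation}
where
\[
R(a)=\int_\Omega\Bigl[\sigma_{rr}\bigl(a'(2\tilde u+\eta\eta_r)-(ra'\psi)_r\bigr)-\sigma_{\theta\theta}\,a'\psi\Bigr].
\]
\end{lemma}

\begin{proof}
Take $v=a\eta$ in \eqref{EL2}, express $\nabla\eta\otimes\nabla\eta$ through $\gamma$, and use \eqref{EL1} with $\xi=a\chi$. This gives
\[
\frac{\tau^2}2\int_\Omega\bC D^2\eta:D^2(a\eta)+\int_\Omega aQ(\gamma)+\int_\Omega \frac{ar^2}3\sigma_{\theta\theta}+\int_\Omega a'\,\sigma e_r\cdot(2\chi+\eta\nabla\eta)=0.
\]
By \eqref{P}, the third integral is $-2\pi\int P(r^2a+r^3a'/3)\,dr$, and the fourth is
\[
4\pi\int Pa'\av u\,dr+\int_\Omega a'\bigl[\sigma_{rr}(2\tilde u+\eta\eta_r)+\sigma_{r\theta}\psi_\theta\bigr].
\]
Finally, \eqref{EL1} with $\xi=ra'\psi\,e_r$ reads
\[
\int_\Omega\bigl[\sigma_{rr}(ra'\psi)_r+\sigma_{\theta\theta}a'\psi+\sigma_{r\theta}a'\psi_\theta\bigr]=0,
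\]
which eliminates $\sigma_{r\theta}$.
\end{proof}

\begin{corollary}
We have
\begin{equation}\label{Ebd}
2\pi\int r^2P\,dr\ge\frac E2,\qquad \min\{1,\tau^2n^2\}\lesssim E\lesssim1.
\end{equation}
\end{corollary}

\begin{proof}
The first inequality is \eqref{vir} with $a=1$. With \eqref{Pbd} it gives $E\lesssim E^{1/2}$. Now fix a nonzero $\phi\ge0$ in $C_c^\infty(r_0,1)$. By \eqref{Z} and \eqref{poinc},
\[
1\lesssim\int\phi r^2\,dr\le\int(\phi s-\phi'Z)\,dr\lesssim\int(s+V)\,dr\lesssim E^{1/2}+\frac{E}{\tau^2n^2}.\qedhere
\]
\end{proof}

\section{Saddle shaped perturbations}
For an integer $M$ with $2\le M<n/2$, let $\mathcal T_M$ be the space of real trigonometric polynomials with frequencies $2\le|m|\le M$. Its dimension is $2(M-1)\ge M$.

\begin{lemma}\label{saddle}
There is $c>0$ such that the index is at least $M$ whenever $2\le M<n/2$ and $M^2(\|\eta\|^2+\tau^2)\le cE$.
\end{lemma}

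\begin{proof}
For $f\in\mathcal T_M$ take $v=r^2f(\theta)$ and $\xi=-\eta\nabla v$. The function $Q(D^2v)$ and the polar components of $\nabla v\otimes\nabla v$ have angular degree less than $n$. When integrating them against $\eta^2$ or $\sigma$, we may therefore replace the latter by their angular means. By \eqref{P} and \eqref{Ebd},
\[
\int_\Omega\sigma:\nabla v\otimes\nabla v=-2\pi\av{3f'^2-4f^2}\int r^2P\,dr\le-E\av{f'^2}.
\]
Also $\av{Q(D^2v)}\lesssim M^2\av{f'^2}$. Hence \eqref{H} and \eqref{leib} give
\[
H(\xi,v)\le\av{f'^2}\bigl[CM^2(\|\eta\|^2+\tau^2)-2E\bigr].
\]
The pair $(\xi,v)$ is linear in $f$, and the lemma follows.
\end{proof}

\begin{corollary}\label{half}
If $\tau$ is small and $n\ge C\tau^{-1/2}$, every equilibrium satisfying \eqref{anti} has index at least $c\min\{\tau n^2,\tau^{-1}\}$.
\end{corollary}

\begin{proof}
By \eqref{poinc} and \eqref{Ebd}, $(\|\eta\|^2+\tau^2)/E\lesssim(\tau n^2)^{-2}+n^{-2}+\tau^2$. Since $n\ge\min\{\tau n^2,\tau^{-1}\}$, Lemma \ref{saddle} applies with $M=\lfloor c\min\{\tau n^2,\tau^{-1}\}\rfloor$.
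\end{proof}

\section{Bounds imposed by the nodal rays}
In this section and the next we assume that $(\chi,\eta)\in\cA_n$ and
\begin{equation}\label{regime}
\tau n\le1,\qquad\varepsilon:=(\tau^2n^5)^{-1/3}\le1.
\end{equation}
Together with \eqref{Ebd}, this gives
\[
\varepsilon n\ge1,\qquad\varepsilon nE^{1/3}\gtrsim1,\qquad E\lesssim1,\qquad\cB\le\varepsilon^3n^5E.
\]
Hence the number $Y=\varepsilon nE^{2/3}$ satisfies
\begin{equation}\label{Y}
n^{-1}+E^{1/2}+n^{-4}\cB\lesssim Y,\qquad Y+Y^2\lesssim\varepsilon^2n^2E.
\end{equation}
In particular $n^{-3}\lesssim\varepsilon^2E$.

Let $J_j=\{r:d\ge j/n\}$ and $r_1=r_0+1/n$. The slopes of $\eta$ are not assumed to be bounded, so we keep track of
\[
\Lambda=1+\max\{Z(r_1),0\}.
\]

For $0<\omega\le1$, let $k=k_\omega(\theta)$ be the $\pi/n$-periodic function equal to $1/\omega$ on $[0,\omega\pi/n]$ and to zero on the rest of the period. Then $\av k=1$ and $\av{k^2}=1/\omega$. Both $\eta$ and $\eta_r$ vanish on the nodal rays. Integrating from a ray and using Cauchy--Schwarz and \eqref{poinc}, we obtain
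\begin{equation}\label{strip}
\eta^2\lesssim n^{-2}V,\qquad\int\av{k(\eta^2+\eta_r^2)}\,dr\lesssim\omega n^{-2}\cB.
\end{equation}

The next lemma compares the length of a radial line with that of the straight rays beside it.

\begin{lemma}\label{slope}
On $J_1$ we have $V\lesssim\Lambda(1+Y)+s$. Moreover,
\[
\int_{J_1}(p+s)\,dr\lesssim\Lambda Y,\qquad\int_{J_1}p^2\,dr\lesssim\Lambda^2\varepsilon^3n^4E,\qquad\int V\,dr\lesssim\Lambda(1+Y).
\]
\end{lemma}

\begin{proof}
Let $\zeta=1-(1-nd)_+^3$ and $b=\zeta^2$. Then $\zeta\ge\min\{1,nd\}$, $\zeta=1$ on $J_1$, $|b'|\lesssim n\zeta$ and $|b''|\lesssim n^2$. Set
\[
N=\int\zeta^2p\,dr,\qquad N'=\int_{\{d<1/n\}}V\,dr.
\]

Let $\Theta$ be the $\pi/n$-periodic solution of $\Theta''+\Theta=1-k$. It has mean zero. Applying \eqref{Ibd} twice gives $|\Theta'|\lesssim n^{-1}$ and $|\Theta|\lesssim n^{-2}$.

Since $rb\Theta\in W_0^{2,2}(\Omega)$, the tensor $T=\operatorname{cof}D^2(rb\Theta)$ is orthogonal to $e(\chi)$ in $L^2$. Its components are
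\[
T_{rr}=b(1-k)/r+b'\Theta,\qquad T_{r\theta}=-b'\Theta',\qquad T_{\theta\theta}=(rb)''\Theta.
\]
Thus $\|T\|\lesssim\omega^{-1/2}$ and $\av{T_{\theta\theta}}=0$, and so $\int_\Omega T:\nabla\eta\otimes\nabla\eta=\int_\Omega T:\gamma$. With \eqref{strip} this yields
\begin{equation}\label{N}
N\lesssim\omega n^{-2}\cB+\omega^{-1/2}E^{1/2}+n^{-1}\int\zeta p\,dr+(NN')^{1/2}+N'.
\end{equation}
Choose $\omega=c(\varepsilon n)^{-2}E^{-1/3}$, which is at most $1$ for a suitable $c$. The first two terms are then $\lesssim Y$. By \eqref{poinc} and \eqref{Y},
\[
n^{-1}\int\zeta p\,dr\lesssim(Nn^{-4}\cB)^{1/2}\lesssim(NY)^{1/2}.
\]

Integrating \eqref{Z} from $r_1$ in either direction gives
\begin{equation}\label{Vbd}
V(r)\lesssim\Lambda+s(r)+\int_{r_1}^{\max\{r,r_1\}}p.
\end{equation}
By Fubini's theorem,
\[
N'\lesssim\Lambda/n+E^{1/2}+n^{-1}\int\zeta p\,dr\lesssim\Lambda Y+(NY)^{1/2}.
\]
Combining this with \eqref{N} and Young's inequality, we find $N+N'\lesssim\Lambda Y$. In view of \eqref{Vbd}, this proves every claim except the one on $p^2$.

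For that claim, $|p'|\le2p^{1/2}\av{\eta_{rr}^2}^{1/2}$ gives $\sup_{J_1}p\lesssim(N\cB)^{1/2}$. Hence
\[
\int_{J_1}p^2\,dr\lesssim(\Lambda Y)^{3/2}\cB^{1/2}\le\Lambda^{3/2}\varepsilon^3n^4E^{3/2}.\qedhere
\]
\end{proof}

We now bound the quantities that appear in $R(a)$. Put $\mu=\av{\tilde u^2}^{1/2}$.

\begin{lemma}\label{osc}
We have $|\psi|\lesssim n^{-2}(V+s+\mu)$. With norms taken over $\{r\in J_2\}$,
\[
\|\tilde u\|+\|\eta\eta_r\|+\|\psi\|+\|\psi_r\|\lesssim\Lambda(\varepsilon E)^{1/2}.
\]
\end{lemma}

\begin{proof}
Define $q\ge0$ on $J_1$ by
\[
q^2=(s+V)(s+p)+n^{-2}p^2+(nd)^{-2}V^2.
\]
Lemma \ref{slope} and \eqref{Y} give
\begin{equation}\label{q}
\begin{split}
\int_{J_1}q^2\,dr&\lesssim\Lambda^2\Bigl[(1+Y)Y+\frac{(1+Y)^2}n\Bigr]+E+\int_{J_1}\Bigl(sp+\frac{p^2}{n^2}\Bigr)dr\\
&\lesssim\Lambda^2\varepsilon n^2E.
\end{split}
\end{equation}

Let $U=\I u$ and $W^*=\widetilde W+U/r$. By \eqref{tt}, $W^*=\frac12\I(\gamma_{\theta\theta}-\eta_\theta^2/r^2)$. Hence \eqref{rr}, \eqref{rt} and \eqref{Ibd} give
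\begin{equation}\label{point}
|U|\lesssim\frac\mu n,\quad|U_r|\lesssim\frac{s+p}n,\quad|W^*|\lesssim\frac{s+V}n,\quad\av{|G|}\le s+(pV)^{1/2}.
\end{equation}

Take a cutoff $\zeta_1$ supported in $J_1$, equal to $1$ on $J_2$, with $|\zeta_1'|\lesssim1/d$. Insert \eqref{rt} into $\mu^2=-\av{u_\theta U}$ and integrate by parts in $r$:
\[
\int\zeta_1^2\mu^2\,dr=\int\zeta_1^2\av{-GU+U^2-rUU_r}\,dr-\int\av{W^*(\zeta_1^2r^2U)_r}\,dr.
\]
By \eqref{point}, the right side is at most
\[
C\int_{J_1}\bigl(n^{-1}q\,\zeta_1\mu+n^{-2}\zeta_1^2\mu^2+n^{-2}q^2\bigr)\,dr.
\]
Since $n$ is large, it follows that $\|\zeta_1\mu\|\lesssim n^{-1}\|q\|_{L^2(J_1)}$.

The pointwise bound on $\psi$ follows from \eqref{Ibd}, \eqref{strip} and \eqref{point}. By \eqref{rt} we have $r^2\I W_r=\I G-\tilde u$, so
\[
\psi_r=2\I W+\frac2r(\I G-\tilde u)+\frac{\eta\eta_r}r-\frac{\eta^2}{2r^2}.
\]
On each circle with $r\in J_1$, the root mean squares of $\eta\eta_r$, $\psi$ and $\psi_r$ are therefore $\lesssim\mu+q/n$. Now use \eqref{q}.
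\end{proof}

\section{The net hoop stress}
By \eqref{Ebd} we know that $\int r^2P\,dr\gtrsim E$. We need the same bound without the factor $r^2$. To get it, we choose the weight in Lemma \ref{virial} to solve $r^2a+Za'=1$ approximately.

\begin{proposition}\label{hoop}
There are constants $\Lambda_0,E_0,\varepsilon_0>0$ with the following property. Let $(\chi,\eta)\in\cA_n$ be an equilibrium, with $\tau n\le1$ and $\varepsilon\le\varepsilon_0$. If $\Lambda\ge\Lambda_0$ or $E\le E_0$, then
\[
\int_\Omega\sigma_{\theta\theta}\le-E/4.
\]
\end{proposition}

\begin{proof}
We choose $E_0$ and $\varepsilon_0$ last, and no implied constant depends on them. Recall that $n\ge1/\varepsilon_0$.

\medskip\noindent\emph{Step 1: positivity of $Z$.}
For $r\le t\le r+1/n$ with $t\le1$, put
\[
z(r,t)=\frac{r^3}3-2\av u(t)=Z(r)+\int_r^t\bigl(p-\av{\gamma_{rr}}\bigr)\ge Z(r)-C(E/n)^{1/2}.
\]
We choose $h\ge2/n$ so that
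\begin{equation}\label{pos}
Z(r)\gtrsim\Lambda(r-r_0)\quad\text{and}\quad z(r,t)\ge Z(r)/2\qquad\text{for }r\ge r_0+h.
\end{equation}
For $r'\le r$, \eqref{Z} and Young's inequality give
\begin{equation}\label{mono}
Z(r)\ge Z(r')+\tfrac12r_0^2(r-r')-CE.
\end{equation}
Fix a large $\Lambda_0$. If $\Lambda\ge\Lambda_0$, then $Z\ge\Lambda/2$ on $[r_1,1]$, and \eqref{pos} holds with $h=2/n$.

Otherwise $\Lambda<\Lambda_0$ and $E\le E_0$. Take $h=K(n^{-1}+E^{1/3})$, with $K$ a large constant. Once $K$ is fixed, $h$ is small if $E_0$ and $\varepsilon_0$ are small. Since $Z\ge-s$, some $r'\in(r_0,r_0+h/2)$ has
\[
Z(r')\ge-C(E/h)^{1/2}\ge-CK^{-3/2}h.
\]
Also $E+(E/n)^{1/2}\le2K^{-2}h$. For large $K$, \eqref{mono} therefore gives $Z(r)\ge r_0^2(r-r_0)/8$ for $r\ge r_0+h$, and \eqref{pos} follows.

In both cases,
\begin{equation}\label{hsmall}
h^{5/2}\lesssim n^{-3/2}+E_0^{1/3}E^{1/2}.
\end{equation}

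\medskip\noindent\emph{Step 2: the weight.}
On $J=[r_0+h,1-2/n]\subset J_2$ define
\[
\ell(r)=n\int_r^{r+1/n}\frac{dt}{z(r,t)},\qquad\delta(r)=\int_r^{r+1/n}(p+s).
\]
The function $\ell$ is a Lipschitz substitute for $1/Z$. Indeed $|Z/z-1|\le\min\{1,2\delta/Z\}$ by \eqref{pos}, and
\[
\ell'=\frac n{z(r,r+1/n)}-\frac nZ-nr^2\int_r^{r+1/n}\frac{dt}{z^2}.
\]
Consequently
\begin{equation}\label{ell}
0<Z\ell\le2,\qquad|Z\ell-1|\le\frac{2\delta}Z,\qquad Z|\ell'|\le n\min\Bigl\{1,\frac{2\delta}Z\Bigr\}+\frac4Z.
\end{equation}
By Lemma \ref{slope},
\begin{equation}\label{delta}
\int_J\delta\,dr\lesssim\Lambda Y/n.
\end{equation}

Let $0\le\zeta_2\le1$ be supported in $J$ and equal to $1$ on $[r_0+2h,1-3/n]$, with $|\zeta_2'|\lesssim1/d$. Define $a$ by the linear equation
\[
a'=-\zeta_2\ell\beta,\qquad\beta=r^2a-1,\qquad a(r_0)=r_0^{-2}.
\]
Then $\beta(r_0)=0$ and $\beta'=2(1+\beta)/r-r^2\zeta_2\ell\beta$, so $\beta\ge0$ and $a'\le0$. It follows that
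\[
1\le a\le r_0^{-2},\qquad0\le\beta\lesssim r-r_0.
\]
By \eqref{pos}, $\beta\lesssim Z/\Lambda$ and $Z\gtrsim\Lambda/n$ on $J$. Hence $|a'|\lesssim1/\Lambda$ and $|\beta'|\lesssim1$.

Now $a''=-\zeta_2'\ell\beta-\zeta_2\ell'\beta-\zeta_2\ell\beta'$. So \eqref{ell} gives, on $J$,
\[
|a''|\lesssim n/\Lambda,\qquad Z|a''|\lesssim1/d+n\min\{1,\delta/\Lambda\}.
\]
With \eqref{delta}, the second bound implies $\|Za''\|^2\lesssim n(1+Y)$.

\medskip\noindent\emph{Step 3: the error terms.}
On $J$ we have $|\psi|\lesssim n^{-2}(Z+s+\mu)$, by Lemma \ref{osc} and \eqref{Z}. Thus
\[
\|a''\psi\|\lesssim n^{-3/2}(1+Y)^{1/2}+n^{-1}E^{1/2}\lesssim\varepsilon E^{1/2}.
\]
Lemma \ref{osc} and $|a'|\lesssim1/\Lambda$ control the other terms of $R(a)$. Therefore $|R(a)|\lesssim\varepsilon^{1/2}E$.

Next, by \eqref{poinc},
\[
\|D^2(a\eta)-aD^2\eta\|\lesssim\|\nabla\eta\|+n\|\eta\|\lesssim n^{-1}\cB^{1/2}.
\]
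Since $a\ge1$, the right side of \eqref{vir} is at least $E/2-C\varepsilon^{1/2}E$.

On the left side of \eqref{vir},
\[
r^2a+Za'-1=(1-\zeta_2)\beta+\zeta_2\beta(1-Z\ell).
\]
By \eqref{Pbd}, \eqref{ell} and \eqref{delta}, and then by \eqref{hsmall} and \eqref{Y},
\[
\int|P|\,|r^2a+Za'-1|\,dr\lesssim E^{1/2}\bigl(h^{5/2}+n^{-3/2}+Y/n\bigr)\lesssim(E_0^{1/3}+\varepsilon)E.
\]
For small $E_0$ and $\varepsilon_0$ we conclude that $2\pi\int P\,dr\ge E/4$. By \eqref{Pbd}, this is the claim.
\end{proof}

\section{Folding along the nodal rays}
We now perturb the sheet by a cone whose curvature is concentrated next to the nodal rays.

\begin{lemma}\label{fold}
There is $c>0$ with the following property. Let $(\chi,\eta)\in\cA_n$ be an equilibrium with $\tau n\le1$ and $\int_\Omega\sigma_{\theta\theta}\le-E/4$. Then its index is at least $M$ whenever $2\le M<n/2$ and $M^2\le c\tau n^3$.
\end{lemma}

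\begin{proof}
Take $k=k_\omega$ with $\omega=\tau n$, and let $g\in\mathcal T_M$. The frequencies of $kg$ have the form $m+2nj$ with $2\le|m|\le M$, so none of them is $0$ or $\pm1$. Let $f$ solve $f''+f=kg$ with no modes $\pm1$, and put $v=rf(\theta)$. Then
\[
\nabla v=fe_r+f'e_\theta,\qquad D^2v=r^{-1}kg\;e_\theta\otimes e_\theta.
\]
We estimate the three terms of \eqref{H}.

\emph{Bending.} The degree of $g^2$ is less than $n$, so $\av{k^2g^2}=\av{g^2}/\omega$. Since $E\gtrsim\tau^2n^2$,
\[
\tau^2\int_\Omega Q(D^2v)\lesssim\frac\tau n\av{g^2}\lesssim\frac{E}{\tau n^3}\av{g^2}.
\]

\emph{Work of the stress.} A direct calculation gives
\[
\nabla v\otimes\nabla v=e\bigl(rf^2e_r+r\,\I(f'^2-f^2)\,e_\theta\bigr)+\av{f'^2-f^2}\,e_\theta\otimes e_\theta.
\]
The Fourier coefficients of $kg$ and $g$ agree for $|m|\le M$. Hence
\[
\av{f'^2-f^2}=\sum_{|m|\ge2}\frac{|\widehat{kg}(m)|^2}{m^2-1}\ge\frac{\av{g^2}}{M^2}.
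\]
By \eqref{EL1}, $\int_\Omega\sigma:\nabla v\otimes\nabla v\le-E\av{g^2}/(4M^2)$.

\emph{Stretching.} The frequencies of $k\eta$ are odd multiples of $n$, so $\av{gk\eta}=0$. Put $w=\I(gk\eta)$ and $\xi=-\eta\nabla v+we_\theta$. By \eqref{leib},
\[
e(\xi)+\nabla\eta\odot\nabla v=(w_r-w/r)\,e_r\odot e_\theta.
\]
Each Fourier coefficient of $k\eta$ has modulus at most $\av{k|\eta|}\le\av{k\eta^2}^{1/2}$. The integers $m+jn$, with $|m|\le M$ and $j$ odd, are distinct. Thus
\[
\av{w^2}\le\av{k\eta^2}\sum_{|m|\le M}\ \sum_{j\text{ odd}}\frac{|\hat g(m)|^2}{(m+jn)^2}\lesssim n^{-2}\av{k\eta^2}\av{g^2}.
\]
The same bound holds with $w_r,\eta_r$ in place of $w,\eta$. By \eqref{strip},
\[
\|w\|^2+\|w_r\|^2\lesssim\omega n^{-4}\cB\av{g^2}\le\frac E{\tau n^3}\av{g^2}.
\]

Altogether,
\[
H(\xi,v)\le E\av{g^2}\Bigl(\frac C{\tau n^3}-\frac1{2M^2}\Bigr).
\]
The pair $(\xi,v)\in\cA$ is linear in $g$, which proves the lemma.
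\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
If $\tau n\ge1$ and $\tau$ is small, Corollary \ref{half} gives index at least $c/\tau$.

Suppose then that $\tau n<1$. If the constant $C$ in the theorem is large, then $\varepsilon\le\varepsilon_0$. Let $M=\lfloor c_1(\tau n^3)^{1/2}\rfloor$, with $c_1$ a small constant. Since $n^{1/2}\le\tau n^3\le n^2$, we have $2\le M<n/2$ when $\tau_0$ is small.

If $\Lambda\ge\Lambda_0$ or $E\le E_0$, then Proposition \ref{hoop} and Lemma \ref{fold} give index at least $M$.

In the remaining case, $\Lambda\lesssim1$ and $E\gtrsim1$. By \eqref{strip} and Lemma \ref{slope},
\[
\|\eta\|^2+\tau^2\lesssim n^{-2}(1+Y)\lesssim n^{-2}(\tau n)^{-2/3}\le(\tau n^3)^{-1}.
\]
Lemma \ref{saddle} then gives index at least $M$.
\end{proof}

\section{The piecewise quadratic isometries}
Each sector of $\eta_n$ is ruled by lines parallel to its sides. Because of the hole, some of these lines run from one free edge to the other without meeting a nodal ray. We bend the sheet about them.

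\begin{proof}[Proof of Theorem \ref{thm2}]
Let $\alpha=\pi/n$ and choose a nonzero $F\ge0$ in $C_c^\infty(0,r_0\sin\alpha)$. Put $v=F(y)$ on the sector $\Omega_0=\Omega\cap\{0<\theta<\alpha\}$. On the side $\theta=\alpha$ we have $y\ge r_0\sin\alpha$. So $v$ vanishes near both sides, and it extends smoothly to $\overline\Omega$ by \eqref{anti}.

\medskip
(i) On $\Omega_0$, replacing $\eta_n$ by $\eta_n+\lambda v$ changes the strain by
\[
2\lambda\,e(v\nabla\eta_n)+A,\qquad A=-2\lambda F\,D^2\eta_n+\lambda^2F'^2\,e_y\otimes e_y.
\]
By \eqref{etan}, $A$ depends only on $y$ and $A_{xx}=0$. Hence $A=2e(\Xi)$, where
\[
\Xi=\int_0^y\bigl(A_{xy},\tfrac12A_{yy}\bigr).
\]
This field vanishes near $\theta=0$ and equals a constant vector $b$ near $\theta=\alpha$.

Let $O$ be the rotation through $\alpha$. At a point $\mathbf x$ of the $j$th sector $O^j\Omega_0$, define
\[
\Xi(\mathbf x)=O^j\Xi(O^{-j}\mathbf x)+\sum_{i=0}^{j-1}O^ib.
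\]
These definitions agree across the rays. They also close up around the hole, because $\sum_{i=0}^{2n-1}O^i=0$. Thus
\[
(\chi_n-\lambda v\nabla\eta_n-\Xi,\ \eta_n+\lambda v)
\]
is an isometry in $\cA_n$.

For $0<y<r_0\sin\alpha$, the horizontal section of $\Omega_0$ has length $L(y)=\sqrt{1-y^2}-\sqrt{r_0^2-y^2}$, and
\[
L''=r_0^{-1}(1-y^2/r_0^2)^{-3/2}-(1-y^2)^{-3/2}>0.
\]
Since $(\bC D^2\eta_n)_{yy}=-2\cot\alpha/(1-\nu)$ on $\Omega_0$ and $n\ge3$,
\begin{equation}\label{first}
\int_\Omega\bC D^2\eta_n:D^2v=-\frac{4n\cot\alpha}{1-\nu}\int FL''\,dy<0.
\end{equation}
This is half of the derivative in (i).

\medskip
(ii) Fix $\lambda$ with $\cB[\eta_n+\lambda v]<\cB[\eta_n]$. Every minimizer over $\cA_n$ satisfies $\cB[\eta_\tau]\le\cB[\eta_n+\lambda v]$. The claim follows from the weak lower semicontinuity of $\cB$.

\medskip
(iii) The terms linear in $\lambda$ in the construction above show that $\nabla\eta_n\odot\nabla v$ is a symmetric gradient. Hence \eqref{EL1}, \eqref{EL2} and \eqref{leib} give, for any equilibrium,
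\[
\int_\Omega\bC D^2\eta_\tau:D^2v=2\tau^{-2}\int_D(\eta_\tau-\eta_n)\,\sigma_\tau:D^2v.
\]
The left side tends to the nonzero number in \eqref{first}. Apply Cauchy--Schwarz to the right side.
\end{proof}

\section{Discussion}
The energy bounds of \cite{GV12} exclude the law $n\sim\tau^{-1/2}$ for global minimizers. Theorem \ref{thm1} excludes it for all local minimizers in the same periodic class. In particular, for small $\tau$ and $n\ge C\tau^{-2/5}$, the minimizers over $\cA_n$ are not local minimizers of the unconstrained energy.

Theorem \ref{thm2} bears on the boundary layers of \cite{GV12}. The set $D$ stays away from the lines of inflection. Suppose that on $D$ an equilibrium differed from $\eta_n$ only by edge layers, with displacement and strain of order $\tau$ over a width $\tau^{1/2}$. The product of norms in part (iii) would then be $O(\tau^{5/2})$, which is too small. On an annulus, a correction of $\eta_n$ therefore cannot be confined to such layers and to layers along the rays. Our perturbation occupies strips of width at most $r_0\sin(\pi/n)$, so it could easily go unnoticed in computations with a small hole.

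Theorem \ref{thm1} has three limitations. It does not decide stability for $3\le n<C\tau^{-2/5}$, and we do not claim that the exponent $2/5$ or the index bound is optimal. It requires straight nodal rays; without them we have only Corollary \ref{half}. Finally, its constants depend on $r_0$ and are not computed. It thus concerns the scaling law on an annulus, and says nothing about a full disk or an individual gel.

An unstable state can still be long lived, by the slow motion argument of Bronsard and Kohn \cite{BrK}. Consider an evolution in time $T$ that starts at $(\chi_n,\eta_n)$ and satisfies $\int\|\partial_T\eta\|^2\,dT\le\cE_\tau[\chi_n,\eta_n]$, as an $L^2$ gradient flow would. Then
\[
\|\eta(T)-\eta_n\|^2\lesssim T\tau^2n^2,\qquad\text{while}\qquad\|\eta_n\|^2\gtrsim n^{-2}.
\]
The pattern therefore survives for a time at least of order $\tau^{-2}n^{-4}$. This time is independent of the thickness exactly when $n\sim\tau^{-1/2}$. The agreement of exponents is consistent with the dynamical selection suggested in \cite{GV12}, with the observed shapes as transients. It is not a proof of such selection, which remains open.

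\end{document}
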